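\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Shortest Escape Paths for Arbitrary Triangles: Sharp Convergence Rate, Polynomial-Time Approximation, and Exact Scalene Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng expressed Bellman's lost-in-a-forest problem for a triangle through support functions and proved that its nonconvex discretizations converge. We strengthen this theorem in three ways. First, chains with $K$ segments reach the optimal length within a factor $(1-9/K^2)^{-1}$, and the order $K^{-2}$ is sharp. Second, every triangle has a shortest escape path whose number of inflections is bounded by an absolute constant. Consequently, a $(1+\varepsilon)$-shortest escape path and a matching lower bound can be computed in time polynomial in $1/\varepsilon$. Third, we solve the problem exactly whenever two angles of the triangle lie between $45^\circ$ and $60^\circ$. The answer is either Besicovitch's zigzag or a nonconvex curve made of five segments and two circular arcs.
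\end{abstract}

\noindent\textbf{Classification}

Metric Geometry (math.MG); Optimization and Control (math.OC)

Computational Geometry (cs.CG)

52A40, 52C15, 49Q10, 68W25

\tableofcontents

\section{Introduction}

Bellman \cite{Bellman} asked for the shortest path that is certain to reach the boundary of a known forest from an unknown position and heading. Moser asked for a smallest region that covers every arc of length one. For a convex shape the questions are dual: dividing the forest by its optimal escape length gives its smallest homothet that covers all unit arcs \cite{FW}.

For Bellman's problem, the exactly solved triangles that we know of are isosceles. Besicovitch \cite{Bes} found a three-segment zigzag for the equilateral triangle. Coulton and Movshovich \cite{CM} and Movshovich \cite{Mov} proved that such zigzags are optimal for base angles from $45^\circ$ to $60^\circ$. Temerev and Doria \cite{TD} settled the base angle $36^\circ$, and Gibbs \cite{Gibbs} treated the isosceles family numerically. For arbitrary triangles, Deng \cite{Deng} characterized escape by a support function inequality and proved that polygonal and collocation approximations converge. His convergence theorems state no rate, and his computed paths carry no certificate of global optimality. Canel \cite{Canel} studied computability for general forests, using a search of size exponential in $1/\varepsilon$.

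For Moser's problem, recent upper bounds come from computer certificates for individual covers, such as the triangle of Wichiramala and Panraksa \cite{WP} and the quadrilateral of Keller \cite{Keller}. It is also known that no fixed number of segments suffices to test whether a convex set is a cover \cite{PWW}.

This paper makes three contributions. Theorem \ref{rate} gives the convergence rate $K^{-2}$, uniformly over all convex forests. Theorems \ref{infl} and \ref{lp} bound the number of inflections and deduce a fully polynomial-time approximation scheme for \emph{every} triangle. This supplies the matching lower and upper bounds that are left open in \cite{Deng}. Theorem \ref{exact} solves a two-parameter family of triangles exactly, and shows that the rate $K^{-2}$ is attained. To our knowledge these are the first polynomial-time scheme for arbitrary triangles and the first proved optimal path for a triangle that is neither convex nor polygonal. The degree of our polynomial is very large, so the scheme is a complexity result and not a practical solver. We do not improve the area bounds in Moser's problem.

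Some of our tools are known. The order in which an optimal chain visits its hull is used in \cite{TD,Keller}. The $\Lambda$-position of an arc comes from \cite{CM,AWW}. The lower bound in Section 3 uses the support calibration method of Temerev and Doria \cite{TD}.

\section{Derivation and proof for arbitrary triangles}

\subsection{Concept and notation}

We identify the plane with $\mathbb C$ and write $z\cdot z'=\re(z\overline{z'})$. A \emph{forest} $\Omega$ is a compact convex set with inradius $r>0$. A path \emph{escapes} if no rotated and translated copy of it lies in the interior of $\Omega$. This property depends only on the convex hull, persists when the hull grows, and passes to uniform limits. Let $v$ be the infimum of the lengths of escape paths. Let $v_K$ be the least length of an escaping polygonal chain with at most $K$ segments; it is attained by compactness.

For a triangle $T$, let $n_1,n_2,n_3$ be the outer normals of the sides, each of length equal to its side divided by twice the area. Then $\sum n_j=0$ and $\sum|n_j|=1/r$. Write $h(z)=\max_{X\in\gamma}X\cdot z$ for the support function of a path $\gamma$. By \cite[Theorem 4]{Deng}, $\gamma$ escapes $T$ if and only if
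\begin{equation}\label{crit}
F(t):=\sum_{j=1}^3h(n_je^{it})\ge1\qquad\text{for all }t.
\end{equation}
The function $F$ is nonnegative, is unchanged by translating $\gamma$, and scales with $\gamma$. If $\gamma$ has length $L$, placing its midpoint at the origin gives
\begin{equation}\label{lip}
|F(t)-F(t')|\le\frac{L}{2r}|t-t'|.
\end{equation}
For a polygonal hull, call $t$ a \emph{breakpoint} if some $n_je^{it}$ is an outer normal of an edge. Between breakpoints $F''=-F$, so $F$ is concave there.

Let the angles of $T$ be $B\le A\le C$, with opposite sides $b\le a\le c$. After a similarity, $T$ is in \emph{standard position}: the side $c$ is a horizontal base, the angle $A$ is on the left, and the altitude is $1$. We put $\alpha=\cot A$ and $\beta=\cot B$. (In \cite{Deng} these letters denote the angles themselves.) Then
\[
a=\frac1{\sin B},\quad b=\frac1{\sin A},\quad c=\alpha+\beta,\qquad
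n_1=-i,\quad n_2=\frac{1+i\beta}{c},\quad n_3=\frac{-1+i\alpha}{c}.
\]

The plan is as follows. Once we know the order in which a path visits its support points, Eq \eqref{crit} becomes linear. There are exponentially many possible orders. However, an optimal chain has bounded total turning, and for a triangle each inflection uses a fixed amount of it. This leaves only polynomially many orders.

\subsection{Derivation of turning bound for polygonal chains}

\begin{lemma}[Dilation]\label{dil}
Suppose that $\gamma$ escapes $\Omega$ and lies within distance $\epsilon<r$ of $\conv\gamma'$. Then $(1-\epsilon/r)^{-1}\gamma'$ escapes. Moreover, $v_K\to v$ and $v_2<7r$.
\end{lemma}

\begin{proof}
Put the center of an incircle at $0$. If the first claim fails, a rigid motion puts $\gamma'$ in $(1-\epsilon/r)\operatorname{int}\Omega$. The same motion puts $\gamma$ in $(1-\epsilon/r)\operatorname{int}\Omega+(\epsilon/r)\Omega=\operatorname{int}\Omega$, a contradiction. Applying the claim to inscribed chains gives $v_K\to v$, as in \cite[Theorem 6]{Deng}.

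Let $W$ be the minimal width of $\Omega$. Two sides of an equilateral triangle of altitude $W$ form an escape path, so $v_2\le4W/\sqrt3$. Blaschke's inequality $W\le3r$ \cite{Bla} gives $v_2\le4\sqrt3\,r<7r$.
\end{proof}

For $K\ge2$, an \emph{optimal chain} is a chain $P_0\dots P_k$ that attains $v_K$ with the fewest segments. Let $L$ be its length and $H$ its convex hull. Let $\tau_j$ be the unit direction of $P_j-P_{j-1}$, put $\tau_0=\tau_{k+1}=0$, and set $f_j=\tau_j-\tau_{j+1}$. Thus $f_j$ is the gradient of the length with respect to $P_j$.

\begin{lemma}[Optimal chains]\label{opt}
For every forest, an optimal chain has the following properties.
\begin{enumerate}
\item[(a)] The $P_j$ are distinct and are the vertices of $H$. Each set $\{P_0,\dots,P_j\}$ consists of cyclically consecutive vertices.
\item[(b)] $f_j\cdot(X-P_j)\le0$ for all $j$ and all $X\in H$.
\item[(c)] $\sum_{0<j<k}|f_j|\le L/r-2<5$.
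\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the argument of \cite[Lemma 4.2]{Keller}. A point in the hull of the others could be deleted, which proves the first sentence. No two segments cross, since reversing the part between them would shorten the chain. Suppose that $\{P_0,\dots,P_j\}$ is consecutive and $P_{j+1}$ is not adjacent to it. Then unvisited vertices lie on both sides of $P_jP_{j+1}$, and a later segment must cross this one.

(b) Replacing $P_j$ by $P_j+\epsilon(P_j-P_l)$ enlarges the hull, so it cannot shorten the chain. Hence $f_j\cdot(P_j-P_l)\ge0$ for all $l$.

(c) Move every $P_j$ to $P_j-\epsilon f_j/|f_j|$. The new length is $L-\epsilon\sum_j|f_j|+O(\epsilon^2)$. By Lemma \ref{dil} and optimality, it is at least $(1-\epsilon/r)L$. So $\sum_j|f_j|\le L/r<7$, and $|f_0|=|f_k|=1$.
\end{proof}

\subsection{Proof of convergence rate}

For a triangle, let $v_{K,M}$ be Deng's fully discrete value. It is the least length of a chain with at most $K$ segments that satisfies Eq \eqref{crit} at the $M$ angles $2\pi j/M$.

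\begin{theorem}[Convergence rate]\label{rate}
For every forest and every $K\ge4$,
\[
v\le v_K\le\frac{v}{1-9/K^2}.
\]
For every triangle we also have $(1-11/M)\,v\le v_{K,M}\le v_K$.
\end{theorem}

\begin{proof}
Take an optimal chain for $v_{K'}$, where $K'\ge K$. Parametrize it by arc length $\sigma\in[0,L]$, with $P_j$ at $\sigma_j$. By Lemma \ref{opt}(c), the measure
\[
\frac{d\sigma}{L}+\frac15\sum_{0<j<k}|f_j|\,\delta_{\sigma_j}
\]
has mass at most $2$. Cut $[0,L]$ at its quantiles into at most $K$ intervals whose interiors have mass at most $2/K$.

Consider one interval, of length $\ell$, and let $V$ be the sum of $|f_j|$ over its interior. Since $\ell/L+V/5\le2/K$, we have $\ell V\le5L/K^2$. On this interval the chain differs from its linear interpolant by $\sum g(\sigma,\sigma_j)f_j$, where $g$ is the Dirichlet Green function of $-d^2/d\sigma^2$ and $0\le g\le\ell/4$. The difference therefore has modulus at most $5L/(4K^2)<9r/K^2$. Lemma \ref{dil} gives $v_K\le v_{K'}/(1-9/K^2)$, and we let $K'\to\infty$.

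Clearly $v_{K,M}\le v_K<7r$. By Eq \eqref{lip}, a chain attaining $v_{K,M}$ has $F\ge1-7\pi/(2M)>1-11/M$ everywhere, as in \cite[Lemma 7]{Deng}. For $M>11$, dilating it proves the remaining inequality, which is trivial for $M\le11$.
\end{proof}

\subsection{Proof of bounded number of inflections}

Let $T$ be in standard position. We first record how to test a parallelogram. Let $\Pi$ have vertices $\pm E,\pm G$. Suppose that $G+E$ is a positive real number, $2E=De^{i\theta}$, and $\arg(E-G)=\theta+\psi$. Since $h$ is subadditive and $\sum n_j=0$, each $j$ gives $F(t)\ge h(n_je^{it})+h(-n_je^{it})\ge2|E\cdot n_je^{it}|$. That is,
\begin{equation}\label{seg}
cF_\Pi(t)\ge D\max\{c|\sin(\theta-t)|,\ a|\sin(\theta-t+B)|,\ b|\sin(\theta-t-A)|\}.
\end{equation}
The function $F_\Pi$ has period $\pi$. Its breakpoints modulo $\pi$, with lower bounds taken from Eq \eqref{seg}, are
\begin{equation}\label{six}
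\begin{array}{c|c||c|c}
t&cF_\Pi(t)\ge&t&cF_\Pi(t)\ge\\\hline
0&Da\sin(B+\theta)&\theta+\psi&Db\sin(A+\psi)\\
B&Db\sin(C+\theta)&\theta+\psi+B&Dc\sin(B+\psi)\\
-A&Dc\sin(A+\theta)&\theta+\psi-A&Da\sin(C+\psi)
\end{array}
\end{equation}
By concavity between breakpoints, $\Pi$ escapes if all six entries are at least $c$.

\begin{lemma}[Optimal chains are not thin]\label{width}
For every triangle and $K\ge3$, the hull of an optimal chain has minimal width $w>L/1100$.
\end{lemma}

\begin{proof}
The hull lies in an $L\times w$ rectangle, which fits in the interior of $T$ if $L/c+w<1$. Hence $w/L\ge1/L-1/c\ge1/v_3-1/c$. If $c\ge2.4$, the bound $v_3\le4/\sqrt3$ from the proof of Lemma \ref{dil} suffices.

Let $c<2.4$. Then $\sin B>1/2.4$, and $A\le(\pi-B)/2$ gives $\alpha\ge\tan(B/2)>1/5$. Take the zigzag with steps $\mu(15+i)$, $\mu(15-i)$, $\mu(15+i)$, where $\mu=c/45.2$. Its hull is a parallelogram with
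\[
De^{i\theta}=\mu(45+i),\qquad De^{i\psi}=\mu(676+30i)/\sqrt{226}.
\]
For $\phi\in\{\theta,\psi\}$ we get $Db\sin(A+\phi)=D(\cos\phi+\alpha\sin\phi)\ge45.2\mu=c$. We also have $a\sin(B+\phi)\ge b\sin(A+\phi)$ because $\beta\ge\alpha$, and $\sin(C+\phi)\ge\sin(A+\phi)$ because $2\phi<B$. As $c\ge a\ge b$, all entries of Eq \eqref{six} are at least $c$. The zigzag therefore escapes, and $v_3\le3\sqrt{226}\,\mu<45.1\mu$. Thus $1/v_3-1/c>1/(451c)>1/1100$.
\end{proof}

An \emph{inflection} of a chain is a segment at whose two ends the chain turns in opposite senses. Put $N=5500$; we have not tried to optimize this constant.

\begin{theorem}[Bounded number of inflections]\label{infl}
For every triangle and $K\ge3$, an optimal chain has fewer than $N$ inflections. Every triangle has a shortest escape path of total curvature at most $5\pi/2$ that consists of at most $N$ arcs, each turning in one sense only.
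\end{theorem}

\begin{proof}
Let $P_jP_{j+1}$ be an inflection. Choose coordinates in which it points along the positive real axis and the chain turns right at $P_j$, through $2\omega\in(0,\pi)$. Then $f_j=2ie^{i\omega}\sin\omega$. By Lemma \ref{opt}(b), a point $X\in H$ above the segment's line has $\arg(X-P_j)\le\omega$. Its height is therefore at most $L\sin\omega=L|f_j|/2$. Likewise the left turn at $P_{j+1}$ bounds the depth of $H$ below the line by $L|f_{j+1}|/2$. Hence
\[
|f_j|+|f_{j+1}|\ge2w/L>2/1100.
\]
Each vertex belongs to at most two inflections. By Lemma \ref{opt}(c), there are fewer than $5\cdot1100$ inflections.

For each $K$, parametrize an optimal chain on $[0,1]$ at constant speed, starting at $0$ in direction $1$. Its direction angle $\vartheta_K$ has total variation at most $5\pi/2$, because $2\omega\le\pi\sin\omega$. It is monotone on each of at most $N$ intervals. By Helly's selection theorem, along a subsequence $\vartheta_K$ converges pointwise to some $\vartheta$, and the division points converge too. The limit has the same two properties. The path $x\mapsto v\int_0^xe^{i\vartheta}$ is the uniform limit of the chains, so it escapes, and its length is $v$.
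\end{proof}

\subsection{Derivation of linear programs and approximation scheme}

Here $T$ may be in any position. Fix an integer $m\ge10$ and let
\[
U=\Bigl\{i^l\,\frac{m+ij}{m-ij}:0\le j<m,\ 0\le l<4\Bigr\},\qquad\|z\|=\max_{u\in U}z\cdot u.
\]
These $4m$ unit vectors are rational, and every direction is within angle $1/m$ of one of them. Hence $|z|\cos(1/m)\le\|z\|\le|z|$.

Arrange the $12m$ \emph{labels} $(j,u)\in\{1,2,3\}\times U$ cyclically by the argument of $n_ju$, with ties broken in a fixed way. Cut this cycle into a list. Then remove the labels one at a time from the two ends of the list, changing ends fewer than $N$ times. An order of removal $\xi_1,\dots,\xi_{12m}$ obtained in this way is \emph{admissible}. There are at most $2(12m)^N$ admissible orders. Each defines a linear program in planar variables $X_\xi$:
\begin{equation}\label{LP}
\begin{aligned}
\text{minimize}\quad&\sum_{l=1}^{12m-1}\|X_{\xi_{l+1}}-X_{\xi_l}\|\\
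\text{s.t.}\quad&\sum_{j=1}^3X_{(j,u)}\cdot(n_ju)\ge1\qquad\text{for all }u\in U.
\end{aligned}
\end{equation}
Let $\Lambda_m$ be the least of their optimal values.

\begin{theorem}[Global solution in polynomial time]\label{lp}
For every triangle,
\[
\Lambda_m\le v\le\frac{\Lambda_m}{1-5/m}.
\]
Given a triangle with rational vertices and a rational $\varepsilon\in(0,1)$, one can compute a rational $\Lambda\le v$ and an escaping chain of length at most $(1+\varepsilon)\Lambda$. The algorithm is deterministic and runs in time polynomial in $1/\varepsilon$ and the input size.
\end{theorem}

\begin{proof}
Take an optimal chain with $K\ge3$. By Lemma \ref{opt}(a), each $P_j$ with $0<j<k$ extends the visited block of vertices at its clockwise or its counterclockwise end. In the first case $P_{j-1},P_j,P_{j+1}$ are in clockwise order, so the chain turns right at $P_j$. In the second case it turns left. The clockwise order of the vertices of $H$ is therefore: $P_0$, the right turns in order, $P_k$, and the left turns in reverse order.

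Assign each label $(j,u)$ to the vertex whose normal cone contains $n_ju$, using half-open cones, and let $X_{(j,u)}$ be that vertex. The constraints of Eq \eqref{LP} hold by Eq \eqref{crit}. Cut the cycle of labels beside $P_0$, on the side away from $P_1$. Following the chain now removes labels from the two ends, and a change of ends is needed only at an inflection. By Theorem \ref{infl} this order is admissible. So $\Lambda_m\le v_K$ for all $K\ge3$, and $\Lambda_m\le v$.

Conversely, a solution attaining $\Lambda_m$ is a chain of length $L\le\Lambda_m/\cos(1/m)<8r$. It has $F(t)\ge1$ whenever $e^{it}\in U$, so $F\ge1-4/m$ everywhere by Eq \eqref{lip}. Its dilate by $(1-4/m)^{-1}$ escapes and has length at most $\Lambda_m/(1-5/m)$.

For the algorithm take $m=\lceil10/\varepsilon\rceil$. The $n_j$ are rational, there are polynomially many programs, and each can be solved exactly in polynomial time \cite{Sch}.
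\end{proof}

The dual solutions of the programs in Eq \eqref{LP} form a rational certificate of the lower bound.

\subsection{Extension to covers with reflections}

In the worm problem, arcs may usually be reflected as well. This changes the value $v$ in general, but not the results above.

\begin{corollary}[Smallest cover of a given triangular shape]
With or without reflections, the least scale at which a rational triangle covers all unit arcs can be computed within a factor $1+\varepsilon$ in time polynomial in $1/\varepsilon$ and the input size.
\end{corollary}

\begin{proof}
By duality \cite{FW}, the scale is the reciprocal of the optimal escape length. With reflections, a path must satisfy Eq \eqref{crit} for both $T$ and its mirror image. The proofs of Lemmas \ref{dil} and \ref{opt} are unchanged. Reflection exchanges $\theta$ and $\psi$, which are treated alike in the proof of Lemma \ref{width}. So Theorem \ref{infl} still holds, and the proof of Theorem \ref{lp} applies with $24m$ labels.
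\end{proof}

\section{Results for base angles between \texorpdfstring{$45^\circ$ and $60^\circ$}{45 and 60 degrees}}

\subsection{Exact escape paths}

Let $T$ be in standard position with $45^\circ\le B\le A\le60^\circ$, so that $1/\sqrt3\le\alpha\le\beta\le1$. Put
\begin{gather*}
\varrho=\sqrt{9+\beta^2},\qquad t_0=\arctan(\beta/3),\qquad\Xi=\varrho^3-27-\beta^2-6\alpha\beta,\\
\kappa=1-\alpha\beta,\qquad\lambda=2+\beta^2-\alpha\beta,\\
\Delta(p,q)=2(c\sin q+\kappa\cos q)+c\sin p-\lambda\cos p,\\
\eta_1(p)=\frac{(\beta-\alpha)\sin p+2-2\cos p}{c\cos p+\lambda\sin p},\qquad
\eta_2(q)=\frac{\alpha\sin q+\cos q-1}{c\cos q-\kappa\sin q}.
\end{gather*}

\begin{theorem}[Exact solution and sharpness of the rate]\label{exact}\leavevmode
\begin{enumerate}
\item[(a)] If $\Xi\le0$, then $v=3c/\varrho$. A shortest escape path is the zigzag of three equal segments with directions $t_0,-t_0,t_0$.
\item[(b)] If $\Xi>0$, the equations $\Delta(p,q)=0$ and $\eta_1(p)=\eta_2(q)$ have exactly one solution with $0.28\le p<q\le0.37$, and
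\begin{equation}\label{val}
v=2\alpha\cos q+(\beta-\alpha)\cos p+2(q-\sin q)-2(p-\sin p).
\end{equation}
A shortest escape path is a centrally symmetric curve of five segments and two circular arcs of radius $1$. For all $K\ge3$,
\begin{equation}\label{sharp}
v_K-v\ge\frac{(q-p)^3}{12(3K+4)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

In case (b) no polygonal chain is a shortest escape path, and Theorem \ref{rate} gives $v_K-v=\Theta(K^{-2})$. This case occupies a small corner of the family, with nonempty interior, at the $45^\circ$--$60^\circ$--$75^\circ$ triangle. For that triangle $p\approx0.3073$, $q\approx0.3337$ and $v\approx0.94877\,c$.

The lower bound in (a) follows by inclusion from the isosceles theorem of \cite{CM,Mov}, although we include a short proof. The addition in (a) is that the zigzag escapes the larger scalene triangle. In (b) both bounds need new arguments. The rest of this section proves the theorem.

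\subsection{Derivation of the parameters}

Substituting $\sin t_0=\beta/\varrho$ and $\cos t_0=3/\varrho$ gives $\Delta(t_0,t_0)=0$ and
\begin{equation}\label{start}
\eta_1(t_0)=\frac\beta{\varrho^2}+\frac{2\Xi}{\varrho^2(3c+\lambda\beta)},\qquad
\eta_2(t_0)=\frac\beta{\varrho^2}-\frac{\Xi}{\varrho^2(3c-\kappa\beta)}.
\end{equation}
In case (a) set $p=q=t_0$ and $\eta=\beta/\varrho^2$. Then $\eta\le\eta_2(q)$.

In case (b), the Taylor bound $\varrho^3\le27+\frac92\beta^2+\frac18\beta^4$ gives $\alpha<0.6042\,\beta$. Therefore
\begin{gather*}
0.577<\alpha<0.605,\qquad0.955<\beta\le1,\qquad1.53<c<1.61,\\
0.39<\kappa<0.45,\qquad2.33<\lambda<2.43,\qquad0.308<t_0<0.322.
\end{gather*}
The function $\Delta$ increases in both variables on $[0.28,0.37]^2$. So its zeros with $p<q$ lie in the rectangle $[0.28,t_0]\times[t_0,0.37]$. There
\[
\Delta_p=c\cos p+\lambda\sin p\in(2.09,2.32),\qquad\Delta_q=2(c\cos q-\kappa\sin q)\in(2.52,2.84).
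\]
Hence the zeros in the rectangle form a graph $q=q(p)$ over $[0.28,t_0]$, with $q(t_0)=t_0$ and slope between $-0.93$ and $-0.73$. In particular $q(0.28)>0.328$.

The function $\eta_1(p)=(\beta-\alpha+2\tan\frac p2)/(c\cot p+\lambda)$ is increasing. So is $\eta_2$, whose positive numerator increases and whose positive denominator decreases. Thus $\eta_1(p)-\eta_2(q(p))$ is strictly increasing. It is positive at $t_0$ by Eq \eqref{start}. It is negative at $0.28$, because
\[
\eta_1(0.28)<\frac{0.195}{2.11}<\frac{0.1325}{1.42}<\eta_2(0.328).
\]
This proves existence and uniqueness. Set $\eta=\eta_1(p)=\eta_2(q)$. The slope bound and $\eta<0.237/2.09$ give
\begin{equation}\label{box}
0.28<p<0.322,\qquad p+q<0.644,\qquad q-p<0.082,\qquad0<\eta<0.12.
\end{equation}

Still in case (b), define
\begin{align*}
Z&=2\sin p+\int_p^qe^{it}\,dt=\sin p+\sin q+i(\cos p-\cos q),\\
s&=2\alpha\cos q+(\beta-\alpha)\cos p-2\sin p-2\sin q.
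\end{align*}
The number $ce^{iq}-(2+i(\beta-\alpha))Z$ has real part $s$ and imaginary part $\beta s+\Delta(p,q)$. Hence
\begin{equation}\label{close}
e^{iq}=(n_2-n_3)Z+sn_2.
\end{equation}
The imaginary part of this identity says that
\[
\beta s=(3\alpha-\beta)\sin p+2\int_p^q(\alpha\cos t-\sin t)\,dt.
\]
Here $0<3\alpha-\beta<0.813\beta$, $\sin p<0.317$, and the integrand lies in $(0,0.31)$. So $0<s<0.32$.

\subsection{Construction of the path and proof of escape}

In both cases put
\[
E=\frac c2(1-\beta\eta+i\eta)=\frac D2e^{i\theta},\qquad G=\frac{c\eta}2(\cot p-i),\qquad O=\frac{\beta-\alpha+2i}{c}\,E.
\]
Then $E-O=2(\alpha-i)E/c$ has argument $\theta-A$, and
\begin{equation}\label{tan}
\frac{Db}{c}\sin(A+q-\theta)=(E-O)\cdot(-ie^{iq})=(1-c\eta)\cos q+(\alpha+\kappa\eta)\sin q\ge1.
\end{equation}
The inequality restates $\eta\le\eta_2(q)$, so it is an equality in case (b).

Our path $\gamma$ is symmetric about $0$. Its right half begins with the segment from $0$ to $G$. In case (a) it continues straight to $E$. This gives the stated zigzag, of length $3c/\varrho$.

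In case (b), we have $O=\frac12(\beta-\alpha-\lambda\eta)+i(1-\frac12c\eta)$. The equation $\eta=\eta_1(p)$ then says that $G=O-i+\tan(p/2)$. So the ray from $G$ in direction $e^{ip}$ touches the unit circle about $O$ at $O-ie^{ip}$. The path follows this ray to the circle, then the circle to $O-ie^{iq}$, and then the tangent in direction $e^{iq}$. This tangent reaches $E$, by equality in Eq \eqref{tan} and $\cos(A+q-\theta)>0$.

For every $z$ we have $O\cdot(iz)=E\cdot((n_2-n_3)z)$. Integration by parts and Eq \eqref{close} show that the right half has length
\begin{align*}
E\cdot e^{iq}-G\cdot(2i\sin p)-\int_p^q(O-ie^{it})\cdot(ie^{it})\,dt
&=E\cdot e^{iq}-O\cdot(iZ)+2\sin p+q-p\\
&=s\,E\cdot n_2+2\sin p+q-p.
\end{align*}
Since $E\cdot n_2=1/2$, the length of $\gamma$ is $s+4\sin p+2(q-p)$. This is the right side of Eq \eqref{val}.

We now verify Eq \eqref{crit} in both cases. By central symmetry it suffices to treat $t\in[0,\pi]$. The hull of $\gamma$ contains the parallelogram $\Pi$ with vertices $\pm E,\pm G$, and $p\le\theta+\psi\le q$. In case (a) $\tan\theta=\beta/9$, and in case (b) $\tan\theta<0.12/0.88$. In both cases $2\theta<p$, so $\theta<\psi$.

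We claim that the five entries of Eq \eqref{six} with $t\ne\theta+\psi$ are at least $c$. The entry at $0$ is $D(\cos\theta+\beta\sin\theta)=c$. The angles $A+\theta$, $B+\psi$ and $C+\psi$ lie in $[B+\theta,\pi-B-\theta]$, because $2\theta<\theta+\psi<A$. So the three entries containing them are at least the entry at $0$. For the entry at $B$, use $b\sin C=c/a$ and $\cot C=\kappa/c$. The required inequality becomes
\[
c-\eta(c\beta-\kappa)\ge a.
\]
In case (b) it holds because $\eta(c\beta-\kappa)<0.12\cdot1.21<0.149<\alpha+\beta-\sqrt{1+\beta^2}$. In case (a) it reads
\[
9\alpha+10\beta-\alpha\beta^2\ge(9+\beta^2)\sqrt{1+\beta^2}.
\]
The left side increases with $\alpha$, so we may take $\alpha=1/\sqrt3$. The left side is then concave in $\beta$, and the right side is convex. Equality holds at $\beta=1/\sqrt3$, and at $\beta=1$ we have $10+8/\sqrt3>10\sqrt2$. This proves the claim.

Eqs \eqref{seg} and \eqref{tan} also give $F_\Pi(q)\ge1$. By concavity, $F\ge F_\Pi\ge1$ on $[q,\pi]$. In case (a) the same holds on $[0,q]$, since $q=\theta+\psi$. In case (b), using the points $\pm E$ for two of the three support values gives
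\[
F(t)\ge h(-ie^{it})+E\cdot((n_2-n_3)e^{it})=\max_{X\in\gamma}\,(X-O)\cdot(-ie^{it}).
\]
For $t\in[p,q]$, the point $X=O-ie^{it}$ gives the value $1$. For $t\in[0,p]$, the point $X=G$ gives $\cos t+\tan(p/2)\sin t\ge1$. So $\gamma$ escapes.

\subsection{Proof of optimality and sharpness}

The next lemma is a form of the calibration principle of \cite{TD}, combined with the $\Lambda$-position as in \cite[Section 4]{Keller}. Let $R$ be a closed convex curve from $0$ to $0$ whose direction angle decreases from $\pi/2$ to $-3\pi/2$. Its \emph{upper arc} is the part where $\re R'>0$, and its \emph{lower arc} is the part where $\re R'<0$.

\begin{lemma}[Calibration]\label{cal}
Suppose that $|R|\le1$ and that the upper and lower arcs each have diameter at most $1$. Then every optimal chain with at least two segments can be rotated so that $\int h(-R'(\sigma))\,d\sigma\le L$.
\end{lemma}

\begin{proof}
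For a unit vector $u$, let $I(u)$ be the set of indices $j$ maximizing $P_j\cdot u$. The set $\{u:\max I(u)<\min I(-u)\}$ is open and disjoint from its negative. By connectedness, some $u$ lies in neither set. Exchanging $u$ and $-u$ if needed, we get $\min I(-u)<\min I(u)<\max I(-u)$. Rotate so that $u=i$. Then a top vertex of $H$ is visited between the two ends of a bottom edge. Reverse the chain if needed, so that the left end is visited first.

Number the vertices $V_0,\dots,V_k$ clockwise from this left end, and let $V_g$ be the top vertex. Split the parameter interval of $R$ into consecutive, possibly empty, intervals $J_0,\dots,J_k$ such that $h(-R')=-R'\cdot V_j$ on $J_j$. Put the initial upward part of $R$ in $J_0$, the downward part in $J_g$, and the final upward part in $J_k$. Let $d(V_j)$ be the increment of $R$ on $J_j$, and let $S_j=d(P_0)+\dots+d(P_j)$. Since $S_k=0$,
\[
\int h(-R')\,d\sigma=-\sum_{j=0}^kd(P_j)\cdot P_j=\sum_{j=0}^{k-1}S_j\cdot(P_{j+1}-P_j).
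\]
It remains to show that $|S_j|\le1$. We use Lemma \ref{opt}(a). If $\{P_0,\dots,P_j\}$ contains $V_0$ but not $V_k$, it equals $\{V_0,\dots,V_j\}$, and $S_j$ is a point of $R$. Otherwise this set or its complement is a consecutive block that avoids $V_0$, $V_g$ and $V_k$. Then $\pm S_j$ is a chord of the upper arc or of the lower arc.
\end{proof}

\noindent\textbf{Case (b).} Define the positive measures
\[
\nu=2\sin p\;\delta_0+\mathbf 1_{[p,q]}\,dt,\qquad\nu'=\nu+s\,\delta_0.
\]
By Eq \eqref{box}, their masses are below $0.644$ and $0.964$. Also $\int e^{it}d\nu=Z$.

Let $R$ run straight from $0$ to $is$ and then through the six blocks of the following table. A block with factor $z$ and measure $\mu$ has increments $ze^{it}d\mu(t)$, taken with $t$ decreasing. Thus block $j$ is an arc $\Gamma_j$ followed by a segment.
\[
\begin{array}{l|cccccc}
\text{block}&1&2&3&4&5&6\\\hline
\text{factor}&n_2&-n_3&-i&-n_2&n_3&i\\
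\text{measure}&\nu&\nu'&\nu&\nu'&\nu&\nu\\
\text{start}&is&is+n_2Z&e^{iq}&e^{-ip}&-(i+n_3)Z&-iZ
\end{array}
\]
The starting points follow from Eq \eqref{close}, $n_2+n_3=i$ and $iZ=e^{iq}-e^{-ip}$. The curve ends at $0$. Its direction angle decreases from $\pi/2$ to $-3\pi/2$, because $q$ is smaller than every angle of $T$. For every escape path,
\begin{equation}\label{sum}
\int h(-R')\,d\sigma=\int F(t)\,d\nu'+\int F(t+\pi)\,d\nu\ge s+4\sin p+2(q-p)+\int_p^q(F-1)\,dt.
\end{equation}

We check the hypotheses of Lemma \ref{cal}. By convexity of the norm, only points of the arcs $\Gamma_j$ need attention. The upper arc is spanned by $\Gamma_1,\Gamma_2,\Gamma_3$ and the lower arc by $\Gamma_4,\Gamma_5,\Gamma_6$. We have $|n_2|<0.925$ and $|n_3|<0.77$. The points of $\Gamma_1,\Gamma_3,\Gamma_4,\Gamma_6$ have the respective forms
\[
is+\zeta,\qquad e^{it},\qquad e^{-ip}-\zeta,\qquad e^{-ip}-e^{it},
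\]
where $t\in[p,q]$, $|\zeta|<0.08$ and $q\le\arg\zeta\le\pi/4+q$. For a unit vector $u$, recall that $|u-z|\le1$ when $|z|\le2\cos\angle(u,z)$.

First we show that $|R|\le1$.
\begin{itemize}
\item Points of $\Gamma_1$ and $\Gamma_2$ are joined to $0$ by a part of $R$ of length less than $0.32+0.925\cdot0.644+0.77\cdot0.082<1$. The arc $\Gamma_3$ lies on the unit circle.
\item On $\Gamma_4$, the angle between $e^{-ip}$ and $\zeta$ is at most $\pi/4+p+q<1.43$, and $2\cos1.43>0.08$.
\item Traced backwards from $0$, blocks 6 and 5 have all their increments in the fourth quadrant, since $A+q<\pi/2$. Using $\alpha/c<0.377$, on these blocks we get
\[
|R|\le|i+n_3|\,|Z|<0.644\sqrt{c^{-2}+(1+\alpha/c)^2}<0.644\cdot1.53<1.
\]
\end{itemize}
Next we bound the two diameters.
\begin{itemize}
\item Within either triple of arcs, points on the same arc or on consecutive arcs are joined by a part of $R$ of length less than $0.925\cdot0.964+0.082<1$.
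\item Differences between $\Gamma_3$ and $\Gamma_1$ have the form $e^{it}-(is+\zeta)$, and those between $\Gamma_4$ and $\Gamma_6$ have the form $e^{it}-\zeta$. The closed unit disc about $e^{it}$ contains $0$ and $2i\sin t$. It also contains $5\zeta$, because $|5\zeta|<1$ and $\angle(e^{it},\zeta)<\pi/3$. Since $s/(2\sin t)+1/5<0.8$, it contains $is+\zeta$ and $\zeta$ by convexity.
\end{itemize}

For $K\ge3$, an optimal chain has at least two segments by Lemma \ref{width}. Lemma \ref{cal} and Eq \eqref{sum} show that $v_K$ is at least the length of $\gamma$. Letting $K\to\infty$ proves Eq \eqref{val}. They also give
\[
v_K-v\ge\int_p^q(F-1)\,dt,
\]
where $F$ belongs to the rotated optimal chain. Its hull has at most $K+1$ edges, so the breakpoints cut $[p,q]$ into at most $3K+4$ intervals. On such an interval $[t_1,t_2]$ we have $F\ge1$ and $F''=-F\le-1$. Hence $F(t)-1\ge(t-t_1)(t_2-t)/2$, whose integral is $(t_2-t_1)^3/12$. Summing and using convexity of the cube proves Eq \eqref{sharp}.

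\medskip
\noindent\textbf{Case (a).} The triangle $T$ contains the isosceles triangle with base $c$ and base angles $B$. By inclusion and scaling, it suffices to prove $v\ge3c/\varrho$ when $\alpha=\beta$. Use the same curve $R$ with $p=q=t_0$ and $s=Z=2\beta/\varrho$; these values satisfy Eq \eqref{close}. The upper arc is now a chain with vertices
\[
\frac{2i\beta}{\varrho},\qquad\frac{1+3i\beta}{\varrho},\qquad\frac{3+i\beta}{\varrho},
\]
and the lower arc is its complex conjugate. Since $\beta\le1$, these points lie in the unit disc and their mutual distances are at most $1$. Lemma \ref{cal} and Eq \eqref{sum} give $v_K\ge6\beta/\varrho=3c/\varrho$ for all $K\ge3$. This completes the proof of Theorem \ref{exact}.\qed

\medskip
Two questions remain. One is the smallest valid value of $N$ in Theorem \ref{infl}; a small value would make Eq \eqref{LP} usable in practice. The other is whether every triangle has a shortest escape path made of finitely many segments and circular arcs.

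\end{document}
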